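# A short proof of allocation-monotonicity in a zero-sum game with multiple defensive resources

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns a zero-sum game in which a defender divides several resources among several sites. The damage to a site falls linearly, at nonnegative rates, with the amounts it receives, until the site is fully protected. Golany, Goldberg and Rothblum showed that when the budget of one resource grows and the other budgets stay fixed, every equilibrium allocation can be replaced by one for the new budgets in which no site loses any of that resource. We give a short proof of this theorem. The proof compares two dual vectors with their componentwise maximum and minimum, and the only outside result it uses is the duality theorem of linear programming. Zero effectiveness rates and fully protected sites need no separate treatment.

**Keywords** Multiple resource allocation · Allocation monotonicity · Nash equilibria · Linear programming duality · Submodularity

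## 1 Introduction

How an optimal allocation responds to a change in the budget is a long-standing question in Operations Research; see Luss (2012) for minimax allocation problems and Granot and Veinott (1985) for network flows. The question matters when resources arrive in stages and are costly to move once deployed.

Golany et al. (2012) studied it for a game between an attacker and a defender who holds several substitutable resources. They reduced the game to a pair of linear programs (LPs); for computation with two resources, see Golany et al. (2017). Their Example 2 shows that a larger supply of one resource may force the defender to move another. Their main result, Theorem 1, states that the resource whose supply has grown never has to be moved.

The only earlier proof of this theorem that we know is the original one. It first assumes that all effectiveness rates and the new optimal value are positive. Using a structural lemma on optimal solutions, it builds an alternating cycle of sites and resources, and it distinguishes three cases according to a product of ratios along the cycle. Two limiting arguments then address a zero optimal value and zero rates.

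In the current paper we freeze the old allocation of the growing resource and show, on the dual side, that nothing is lost by doing so. This takes one chain of four inequalities, valid for all nonnegative rates and budgets. No structural lemma, cycle or limit is needed.

The device of taking the componentwise maximum and minimum of two dual vectors is classical. It appears in the lattice of dual solutions of the assignment problem (Shapley and Shubik 1972) and underlies lattice programming (Topkis 1978). Fleischer (2010) used LP duality to prove submodularity for flows with gains, and Chen et al. (2024) derived a substitutes property of such flows from her result. Closest to our method is Galichon et al. (2026), where submodularity of the conjugate of a closed proper convex function is shown to be equivalent to an exchange property that yields monotone comparative statics. We use none of these results. Our contribution is the direct argument for the defender's problem, in which one dual vector is first rescaled so that the two vectors put the same price on the growing resource.

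Section 2 describes the game and its LP. Section 3 records the form of duality that we need, and Section 4 proves the theorem.

## 2 The model

We write $\mathbb{R}_\oplus$ for the nonnegative reals, $z_+\equiv\max\{z,0\}$, and $e$ for the vector of ones. The componentwise maximum and minimum of vectors $v$ and $w$ are denoted $v\vee w$ and $v\wedge w$.

There are sites $i\in N\equiv\{1,\dots,n\}$ and resources $j\in M\equiv\{1,\dots,m\}$. An attack on an unprotected site $i$ causes damage $b_i$, and each unit of resource $j$ placed there lowers the damage by $a_{ij}\ge 0$. The matrix $a\in\mathbb{R}_\oplus^{n\times m}$ is fixed throughout. Given budgets $C\in\mathbb{R}^m_\oplus$, the defender and the attacker choose simultaneously from

$$
\mathcal X(C)\equiv\Big\{x\in\mathbb{R}_\oplus^{n\times m}\;\Big|\;\sum_{i\in N}x_{ij}\le C_j\text{ for all }j\in M\Big\}
\quad\text{and}\quad
\mathcal W\equiv\{w\in\mathbb{R}^n_\oplus\mid e^\top w\le 1\},
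$$

respectively. The attacker maximizes, and the defender minimizes,

$$
u_W(x,w)\equiv\sum_{i\in N}w_i\Big(b_i-\sum_{j\in M}a_{ij}x_{ij}\Big)_+ .
$$

We call $x$ an *equilibrium allocation* if $(x,w)$ is a Nash equilibrium for some $w\in\mathcal W$.

The monotonicity theorem concerns the following program, which is (11a)–(11d) of Golany et al. (2012). We refer to it as $\mathrm{LP}(b,C)$.

$$
\begin{aligned}
\Theta(b,C)\equiv\min\ &\theta\\
\text{s.t. }\ &\theta+\sum_{j\in M}a_{ij}x_{ij}\ge b_i,\qquad i\in N,\\
&x\in\mathcal X(C),\quad\theta\ge 0 .
\end{aligned}
\tag{1}
$$

We allow any $b\in\mathbb{R}^n$, with no assumption on the signs or the order of its entries.

## 3 Characterization of the optimal value (through duality)

For $w\in\mathbb{R}^n_\oplus$ and $j\in M$, define the *price* of resource $j$ under $w$ by

$$
\xi_j(w)\equiv\max_{i\in N}a_{ij}w_i .
$$

Clearly $\xi_j(tw)=t\,\xi_j(w)$ for $t\ge 0$. Since $a\ge 0$, all $v,w\in\mathbb{R}^n_\oplus$ satisfy

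$$
\xi_j(v\vee w)=\max\{\xi_j(v),\xi_j(w)\}
\quad\text{and}\quad
\xi_j(v\wedge w)\le\min\{\xi_j(v),\xi_j(w)\}.
\tag{2}
$$

The following proposition restates weak and strong duality for (1) in terms of prices. Its routine proof appears in Appendix A.

**Proposition 1** *Let $b\in\mathbb{R}^n$ and $C\in\mathbb{R}^m_\oplus$.*

(a) *If $(x,\theta)$ is feasible for $\mathrm{LP}(b,C)$, then $u^\top(b-\theta e)\le\sum_{j\in M}C_j\xi_j(u)$ for all $u\in\mathbb{R}^n_\oplus$.*

(b) *$\mathrm{LP}(b,C)$ has an optimal solution, and*

$$
\Theta(b,C)=\max_{w\in\mathcal W}\Big\{w^\top b-\sum_{j\in M}C_j\xi_j(w)\Big\}.
\tag{3}
$$

## 4 Allocation-monotonicity for the defender

We now prove Theorem 1 of Golany et al. (2012).

**Theorem 1** *Let $a\in\mathbb{R}_\oplus^{n\times m}$, $b\in\mathbb{R}^n$ and $q\in M$. Let $C,\bar C\in\mathbb{R}^m_\oplus$ satisfy $\bar C_q\ge C_q$ and $\bar C_j=C_j$ for $j\ne q$. If $(x^*,\theta^*)$ is any optimal solution of $\mathrm{LP}(b,C)$, then $\mathrm{LP}(b,\bar C)$ has an optimal solution $(\bar x,\bar\theta)$ with $\bar x_{iq}\ge x^*_{iq}$ for all $i\in N$.*

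*Proof* Let $\bar\theta\equiv\Theta(b,\bar C)$. As $(x^*,\theta^*)$ is feasible for $\mathrm{LP}(b,\bar C)$, we have $\bar\theta\le\theta^*$. If equality holds, take $\bar x=x^*$. So assume $\bar\theta<\theta^*$, and put

$$
d\equiv b-\theta^*e,\qquad
\bar d\equiv b-\bar\theta e,\qquad
g_i\equiv a_{iq}x^*_{iq},\qquad
\delta\equiv\bar C_q-C_q,\qquad
h(u)\equiv\sum_{j\ne q}C_j\xi_j(u).
$$

Note that $\bar d\ge d$ and $g\ge 0$.

*Freezing resource $q$.* It suffices to show that

$$
w^\top(\bar d-g)\le h(w)+\delta\,\xi_q(w)\qquad\text{for all }w\in\mathcal W.
\tag{4}
$$

Indeed, let $C'$ be $C$ with its $q$th entry replaced by $\delta$. By (3) and (4), $\Theta(b-g,C')\le\max_{w\in\mathcal W}\bar\theta\,e^\top w=\bar\theta$. Hence some $(y,\bar\theta)$ is feasible for $\mathrm{LP}(b-g,C')$. Obtain $\bar x$ from $y$ by adding $x^*_{iq}$ to each $y_{iq}$. This adds $g_i$ to the protection of site $i$ and uses at most $C_q$ more units of resource $q$. Thus $(\bar x,\bar\theta)$ is feasible, and therefore optimal, for $\mathrm{LP}(b,\bar C)$, and $\bar x_{iq}\ge x^*_{iq}$ for all $i$.

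*Three inequalities.* Apply Proposition 1(a) to an optimal solution of $\mathrm{LP}(b,\bar C)$. Apply it also to $(x^*,\theta^*)$ with column $q$ set to zero, which is feasible for damages $b-g$ and a zero budget of resource $q$. For all $u\in\mathbb{R}^n_\oplus$ we get

$$
u^\top\bar d\le h(u)+\bar C_q\,\xi_q(u),
\tag{5}
$$

$$
u^\top(d-g)\le h(u).
\tag{6}
$$

Next, let $v$ attain the maximum in (3) for $(b,C)$. Since $e^\top v\le 1$ and $\theta^*\ge 0$, we have $v^\top b-\theta^*\le v^\top d$, that is,

$$
h(v)+C_q\,\xi_q(v)\le v^\top d.
\tag{7}
$$

Moreover $\xi_q(v)>0$. Otherwise $v$ would also give the value $\theta^*$ in (3) for $(b,\bar C)$, contrary to $\bar\theta<\theta^*$.

*Proof of (4).* Fix $w\in\mathcal W$ and multiply $v$ by $\xi_q(w)/\xi_q(v)$. The rescaled vector, still called $v$, is nonnegative, satisfies the homogeneous inequality (7), and has $\xi_q(v)=\xi_q(w)$. Then

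$$
\begin{aligned}
w^\top(\bar d-g)+v^\top d
&\le (v\vee w)^\top\bar d+(v\wedge w)^\top(d-g)\\
&\le h(v\vee w)+\bar C_q\,\xi_q(v\vee w)+h(v\wedge w)&&\text{by (5) and (6)}\\
&\le h(w)+h(v)+\bar C_q\,\xi_q(w)&&\text{by (2) and }\xi_q(v)=\xi_q(w)\\
&\le h(w)+\delta\,\xi_q(w)+v^\top d&&\text{by (7) and }\xi_q(v)=\xi_q(w).
\end{aligned}
$$

The first inequality holds site by site: the $i$th term on the right minus the $i$th term on the left is $(w_i-v_i)g_i\ge 0$ if $v_i\le w_i$, and is $(v_i-w_i)(\bar d_i-d_i)\ge 0$ otherwise. Canceling $v^\top d$ gives (4). □

The theorem carries over to the game, as Golany et al. (2012) observed. For completeness, Appendix B gives a direct proof.

**Corollary 1** *Let $a$, $b$, $q$, $C$ and $\bar C$ be as in Theorem 1. For each equilibrium allocation $x^*$ under $C$, there is an equilibrium allocation $\bar x$ under $\bar C$ with $\bar x_{iq}\ge x^*_{iq}$ for all $i\in N$.*

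Treating zero rates directly does more than save space. The original proof replaces $a_{ij}$ by $a_{ij}+1/k$ and applies the positive case to the given $x^*$. That step needs further justification, because $x^*$ may cease to be optimal after the perturbation.

*Example 1* Let $m=1$, $a=(0,1)^\top$, $b=(2,1)^\top$, $C=1$ and $\bar C=2$. Then $x^*=(0,1)^\top$ is optimal under $C$, with $\theta^*=2$. After the perturbation with any $k\ge 2$, the only optimal allocations under $C$ and $\bar C$ are $(1,0)^\top$ and $(2,0)^\top$, respectively, and neither dominates $x^*$. The example affects only that step of the original proof, since under the unperturbed rates $x^*$ remains optimal for $\bar C$.

## 5 Concluding remarks

The proof rests on two properties of prices: homogeneity, and the relations (2). Homogeneity lets two dual vectors agree on the price of resource $q$, so that their maximum does not raise this price. The relations (2) then account for all the other resources at once. A single scaling factor can in general match only one price, and this is where the argument singles out the growing resource.

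The proof also shows how to update an allocation when extra units of resource $q$ lower the optimal value. The defender leaves the deployed units of $q$ in place and subtracts their effect from the damages. It then solves $\mathrm{LP}(b-g,C')$, a problem of the original form and size, to place the new units and reassign the other resources.

## Appendix A: Proof of Proposition 1

*Proof* (a): Multiply the $i$th constraint of (1) by $u_i\ge 0$ and sum over $i$. This gives

$$
u^\top(b-\theta e)\le\sum_{j\in M}\sum_{i\in N}a_{ij}u_ix_{ij}\le\sum_{j\in M}\xi_j(u)\sum_{i\in N}x_{ij}\le\sum_{j\in M}C_j\xi_j(u).
$$

(b): The duality theorem states that if a minimization LP is feasible and bounded below, then it and its dual have optimal solutions with equal values (see Schrijver 1986, Chap. 7). Program (1) is feasible, with $x=0$ and $\theta$ large, and it is bounded below by $0$. Its dual maximizes $w^\top b-\sum_{j}C_j\lambda_j$ over $w\in\mathcal W$ and $\lambda\in\mathbb{R}^m_\oplus$, subject to $a_{ij}w_i\le\lambda_j$ for all $i$ and $j$. As $C\ge 0$, a best choice for given $w$ is $\lambda_j=\xi_j(w)$, which yields (3). □

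## Appendix B: Proof of Corollary 1

*Proof* For $x\in\mathcal X(C)$, let

$$
\mu(x)\equiv\max_{w\in\mathcal W}u_W(x,w)=\max_{i\in N}\Big(b_i-\sum_{j\in M}a_{ij}x_{ij}\Big)_+ .
$$

This is the least $\theta$ for which $(x,\theta)$ is feasible for (1). By Theorem 1, it suffices to show that, for any budgets $C$, the equilibrium allocations are exactly the minimizers of $\mu$ over $\mathcal X(C)$.

If $(x,w)$ is a Nash equilibrium, then $\mu(x)=u_W(x,w)\le u_W(x',w)\le\mu(x')$ for all $x'\in\mathcal X(C)$, so $x$ minimizes $\mu$.

Conversely, let $x$ minimize $\mu$, so that $\mu(x)=\Theta(b,C)$, and let $v$ attain the maximum in (3). For all $x'\in\mathcal X(C)$ and $w\in\mathcal W$,

$$
u_W(x',v)\ge v^\top b-\sum_{j\in M}\sum_{i\in N}a_{ij}v_ix'_{ij}\ge v^\top b-\sum_{j\in M}C_j\xi_j(v)=\mu(x)\ge u_W(x,w).
$$

Taking $w=v$ shows that $x$ is a best response to $v$, and taking $x'=x$ shows that $v$ is a best response to $x$. □
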